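# A Nonlinear Vector Almost-Supermartingale Convergence Theorem with a Sharp Rate Condition

Claude

*Autonomous unpublished manuscript*

**Abstract—** Mahajan, Niculescu and Vidyasagar extended the Robbins–Siegmund theorem to vector processes governed by non-negative matrices with an invertibly convergent product. We replace the matrices by adapted continuous maps of $\mathbb R^p$, which need not be linear, monotone or invertible, and the orthant by any pointed closed convex cone. Let $\varepsilon_t$ measure, in a weighted norm of smoothness order $s\in[0,2]$, how far compositions of the maps after time $t$ are from the identity. We prove that the Robbins–Siegmund conclusions hold almost surely on the event where the additive errors are summable and either $s<2$ and $\varepsilon_t^{2/(2-s)}$ is eventually summable, or $s=2$ and $\varepsilon_t\to0$. No weaker condition on the rate $\varepsilon_t$ suffices, in any dimension, even for deterministic diffeomorphisms. We also find the exact rate condition for general moduli of smoothness. Applications cover random matrices with signed entries, flows run for signed times, and oscillating drifts.

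## I. INTRODUCTION

Recursive estimators, learning rules and population models are often studied through a non-negative quantity whose conditional mean almost decreases; see [4], [5] for background on stochastic recursions. The standard tool is the following theorem of Robbins and Siegmund [1]. Throughout, $\{\mathcal F_t\}_{t\ge1}$ is a filtration on $(\Omega,\mathcal F,\mathbb P)$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

**Theorem 1 (Robbins–Siegmund)** *Let $X_t,\beta_t,Y_t,Z_t$ be non-negative adapted scalar processes with*
$$\mathbb E_t[X_{t+1}]\le(1+\beta_t)X_t+Y_t-Z_t,\qquad t\ge1 .$$
*Almost surely on $\{\sum_t\beta_t<\infty\}\cap\{\sum_tY_t<\infty\}$, the process $X_t$ has a finite limit and $\sum_tZ_t<\infty$.*

Mahajan, Niculescu and Vidyasagar [2] treat $\mathbb R^p_+$-valued processes, with a non-negative matrix $A_t$ in place of $1+\beta_t$. Their main result [2, Theorem 2] assumes that $A_t$ has a deterministic majorant whose infinite product converges invertibly. A second result needs no majorant but requires monomial matrices. Their report [3] also works with infinite products of matrices and treats gradient descent with delays. Other recent work concerns positive semidefinite supermartingales [6], quantitative forms of Theorem 1 [7], [8], and convergence to a bounded set under non-summable errors [9].

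The hypothesis of [2] allows the matrices to cancel one another, and the product may converge arbitrarily slowly. We ask how much of this survives for the nonlinear inequality
$$\mathbb E_t[X_{t+1}]\le F_t(X_t)+Y_t-Z_t,\qquad t\ge1, \tag{1}$$
where products become compositions. Noise injected between two nonlinear maps can spoil their cancellation, so the answer involves a trade-off between smoothness and speed.

We determine this trade-off. Let $\varepsilon_t$ be the largest distance from the identity of a composition $F_{m-1}\circ\dots\circ F_n$ with $m\ge n\ge t$. In the weighted norms of Sec. II, and for summable $Y_t$, the conditions are as follows.

| Smoothness order of the norm | Condition on the tail of $\{\varepsilon_t\}$ |
|---|---|
| $0$ (uniform) | $\sum\varepsilon_t<\infty$ |
| $1$ (bounded by the Lipschitz norm) | $\sum\varepsilon_t^2<\infty$ |
| $s\in[0,2)$ | $\sum\varepsilon_t^{2/(2-s)}<\infty$ |
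| $2$, with a logarithmic loss | $\varepsilon_t\log t\to0$ |
| $2$ | $\varepsilon_t\to0$ |

Theorem 2 proves sufficiency for adapted continuous maps and any pointed closed convex cone. The condition is checked on each sample path, and the noise need only be integrable. Linear maps fall under the last row, so the main theorem of [2] is a special case. Theorem 4 shows that every rate violating the condition admits a counterexample.

The proofs use several earlier ideas. Undoing the dynamics by a change of coordinates is the method of [2]. Using strictly concave functions to absorb curvature comes from the Darling–Zheng convergence theory for martingales on manifolds [10]; see [11] for its failure under time-dependent connections. Our norms and smoothing operators are of a standard type in approximation theory [12]. Our restart rule adapts the rent-or-buy rule of online algorithms [13], and our counterexample is a discrete flashing ratchet [14].

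Sec. II develops the deterministic tools. Sec. III contains the convergence theorems and the converse, and Sec. IV gives applications.

## II. INFINITE COMPOSITIONS OF MAPS

Write $I$ for the identity, $|\cdot|$ for the Euclidean norm, and $\langle x\rangle=(1+|x|^2)^{1/2}$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p$ and on the cone introduced in Sec. III. For $u:\mathbb R^p\to\mathbb R^p$ having the required derivatives, put
$$[u]_i=\sup_x\,\langle x\rangle^{i-1}\|D^iu(x)\|\quad(i=0,1,2),\qquad \|u\|_*=\max_{0\le i\le2}[u]_i .$$
In particular, $[u]_0=\sup_x|u(x)|/\langle x\rangle$. These weights make all three quantities finite for affine maps.

A *modulus* is a continuous nondecreasing function $\varphi:(0,1]\to(0,1]$ such that $\varphi(1)=1$ and $\varphi(r)/r^2$ is nonincreasing. Smoothness of order $s\in[0,2]$ refers to $\varphi(r)=r^s$.

For $0<r\le1$, let $B(x,r)$ be the closed ball with center $x$ and radius $r\langle x\rangle/2$. Its points satisfy $\frac12\langle x\rangle\le\langle y\rangle\le\frac32\langle x\rangle$. For continuous $u$, define
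$$\|u\|_\varphi=\max\Big\{[u]_0,\ \sup_{x,\ 0<r\le1}\ \inf_{\ell\text{ affine}}\ \frac{\max_{B(x,r)}|u-\ell|}{\langle x\rangle\varphi(r)}\Big\}.$$
Thus $\|u\|_\varphi=[u]_0$ when $u$ is affine. Taylor's formula gives $\|u\|_\varphi\le\|u\|_*$ for every modulus. For $\varphi(r)=r$, we have $\|u\|_\varphi\le|u(0)|+\operatorname{Lip}(u)$.

Given continuous maps $F_t$ of $\mathbb R^p$, set $\Phi_{n,n}=I$ and
$$\Phi_{n,m}=F_{m-1}\circ\dots\circ F_n,\qquad a_{n,m}=\|\Phi_{n,m}-I\|_\varphi,\qquad \varepsilon_t=\sup_{t\le n\le m}a_{n,m}. \tag{2}$$

For $b\in[0,\infty]$, define the *critical scale*
$$\rho(b)=\sup\{r\in(0,1]:r^2<b\varphi(r)\},\qquad \sup\emptyset=0 .$$
The function $\rho$ is nondecreasing. Continuity and monotonicity of $\varphi(r)/r^2$ give the following properties.

- **(P1)** If $0<r\le\rho(b)$, then $r^2\le b\varphi(r)$. In particular, $\rho(b)^2\le b$.
- **(P2)** If $b\le1$, $0<r\le1$ and $r\ge\rho(b)$, then $b\varphi(r)\le r^2$.
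- **(P3)** If $b>1$, then $\rho(b)=1$.

We call a nonincreasing sequence $\{\varepsilon_t\}$ in $[0,\infty]$ *$\varphi$-admissible* if
$$\sum_{t\ge1}\rho(\lambda\varepsilon_t)^2<\infty\qquad\text{for every }\lambda>0. \tag{3}$$
By (P3), an admissible sequence tends to zero. In three cases, (3) takes a simple form.

- **(C1)** For $\varphi(r)=r^s$ with $0\le s<2$, we have $\rho(b)=\min\{1,b\}^{1/(2-s)}$. So (3) means $\sum_t\min\{1,\varepsilon_t\}^{2/(2-s)}<\infty$.
- **(C2)** For $\varphi(r)=r^2\log(e/r)$, we have $\rho(b)=e^{1-1/b}$ on $(0,1]$. So (3) means $\varepsilon_t\log t\to0$. For necessity, note that the terms in (3), being nonincreasing and summable, are eventually at most $1/t$.
- **(C3)** For $\varphi(r)=r^2$, we have $\rho=0$ on $[0,1]$. So (3) means $\varepsilon_t\to0$.

The next two lemmas let us smooth a composition and invert the result.

**Lemma 1** *Let $G=I+u$, where $u$ is continuous and $[u]_0\le\frac12$.*

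1) *$G$ is onto, and $\frac12\langle y\rangle\le\langle G(y)\rangle\le\frac32\langle y\rangle$.*
2) *If also $u$ is $C^2$ and $[u]_1\le\frac12$, then $G$ is a $C^2$ diffeomorphism, $G^{-1}$ is 2-Lipschitz, and $[G^{-1}-I]_i\le12[u]_i$ for $i=0,1,2$.*

PROOF The map $y\mapsto x-u(y)$ sends the ball $\{|y|\le2|x|+1\}$ into itself. Brouwer's theorem therefore gives $y$ with $G(y)=x$. The inequalities in 1) hold because $\langle\cdot\rangle$ is 1-Lipschitz.

In case 2), $|G(y)-G(y')|\ge|y-y'|/2$, and $H=G^{-1}$ is $C^2$ by the inverse function theorem. The bounds follow from 1), from $\|DH\|\le2$, and from
$$H-I=-u\circ H,\qquad DH=(I+Du\circ H)^{-1},$$
$$D^2H[h,h']=-DH\,(D^2u\circ H)[DH\,h,DH\,h'].\qquad\blacksquare$$

Fix a smooth even probability density $g$ supported in the unit ball. For $0<r\le1$, put $h_x=r\langle x\rangle/2$ and
$$g_r(x,y)=h_x^{-p}g\big((y-x)/h_x\big),\qquad S_ru(x)=\int u(y)\,g_r(x,y)\,dy .$$

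**Lemma 2** *There is a constant $C_1=C_1(p)$ such that, for continuous $u$ with $a=\|u\|_\varphi<\infty$,*
$$[S_ru-u]_0\le2a\varphi(r),\qquad \|S_ru\|_*\le C_1a\varphi(r)/r^2 .$$

PROOF The operator $S_r$ fixes affine maps, since $g$ is even. Fix $x$, and take an affine $\ell$ with $|u-\ell|\le a\langle x\rangle\varphi(r)$ on $B(x,r)$. The identity $S_ru-u=S_r(u-\ell)-(u-\ell)$ gives the first bound.

We have $\|Dh_x\|\le1$ and $\|D^2h_x\|\le1/h_x$. Hence $\|D_x^2g_r(x,y)\|\le Ch_x^{-p-2}$, and this derivative vanishes for $y\notin B(x,r)$. Therefore
$$\|D^2S_ru(x)\|=\|D^2S_r(u-\ell)(x)\|\le Ca\langle x\rangle\varphi(r)/h_x^2 ,$$
which gives $[S_ru]_2\le Ca\varphi(r)/r^2$. Also $[S_ru]_0\le3a\le3a\varphi(r)/r^2$. Finally, Taylor's formula with a step of length $\langle x\rangle/2$ shows that $[v]_1\le C([v]_0+[v]_2)$ for every $C^2$ map $v$. ■

For random maps, $\varepsilon_t$ depends on the future. We will restart the composition at times chosen from the past alone. In the next lemma, $c_{n,t}$ is the cost at time $t$ of using the composition started at $n$, and $a_{n,t}$ is the cost of discarding it.

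**Lemma 3** *Let $\varepsilon_t\ge0$ be finite and nonincreasing, let $\kappa_t\ge0$ be summable, and let $0\le M<\infty$. Suppose that non-negative numbers $a_{n,t},c_{n,t}$, $1\le n<t$, satisfy*
$$a_{n,t}\le\varepsilon_n,\qquad c_{n,t}\le M\varepsilon_n,\qquad c_{n,t}\le\kappa_t\ \text{ whenever }\varepsilon_n\le2\varepsilon_t .$$
*Put $T_0=1$ and, as long as $T_k<\infty$,*
$$T_{k+1}=\inf\Big\{m>T_k:\sum_{t=T_k+1}^mc_{T_k,t}\ge a_{T_k,m}\Big\}. \tag{4}$$
*Then*
$$\sum_{k:\,T_k<\infty}\ \sum_{T_k<t\le T_{k+1}}c_{T_k,t}<\infty,\qquad \sum_{k:\,T_{k+1}<\infty}a_{T_k,T_{k+1}}<\infty .$$

PROOF Let $R_k$ be the inner sum in the first series. Its partial sums before time $T_{k+1}$ are at most $\varepsilon_{T_k}$ by (4). Hence $R_k\le(1+M)\varepsilon_{T_k}$, also when $T_{k+1}=\infty$.

If $T_{k+1}<\infty$ and $\varepsilon_{T_k}\le2\varepsilon_{T_{k+1}}$, then $R_k\le\sum_{T_k<t\le T_{k+1}}\kappa_t$. For every other $k$, with the convention $\varepsilon_\infty=0$, we have $\varepsilon_{T_k}\le2(\varepsilon_{T_k}-\varepsilon_{T_{k+1}})$. Summing both cases gives
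$$\sum_kR_k\le\sum_t\kappa_t+2(1+M)\varepsilon_1 .$$
The second series converges because $a_{T_k,T_{k+1}}\le R_k$. ■

## III. A NONLINEAR GENERALIZATION OF THE VECTOR ALMOST-SUPERMARTINGALE THEOREM

We study (1) under the following assumptions.

- **(A1)** $K\subset\mathbb R^p$ is a nonzero closed convex cone with $K\cap(-K)=\{0\}$. For vectors, $x\le y$ means $y-x\in K$.
- **(A2)** $X_t,Y_t,Z_t$ are adapted, with $X_t,Z_t\in K$ and $Y_t\in\mathbb R^p$. Each $X_t$ is integrable.
- **(A3)** Each $F_t:\mathbb R^p\to\mathbb R^p$ is a random continuous map, and $F_t(x)$ is $\mathcal F_t$-measurable for every $x$.

**Remark 1** In the topology of locally uniform convergence, composition is continuous and $\|\cdot\|_\varphi$ is lower semicontinuous. Hence $\Phi_{n,t+1}$ and $a_{n,t+1}$ are $\mathcal F_t$-measurable. Smoothing and inversion also preserve measurability.

By (A1), the dual cone of $K$ has nonempty interior. We can therefore fix a basis $w_1,\dots,w_p$ of $\mathbb R^p$ with $w_i^\top x\ge2|x|$ for all $x\in K$. Applying $w_1^\top$ shows that
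$$0\le x\le y\quad\Longrightarrow\quad|x|\le C|y| . \tag{5}$$

We first show that predictable coordinates with small curvature are enough for convergence.

**Lemma 4** *There is $\delta_0\in(0,\frac12]$, depending only on $K$, with the following property. Assume (1) and (A1)–(A3). Let $H_t$ be random $C^2$ maps such that $H_1=I$, $H_{t+1}$ is $\mathcal F_t$-measurable, and $\|H_t-I\|_*\le\delta_0$. Put*
$$\beta_t=\frac{|H_{t+1}(F_t(X_t)+Y_t)-H_t(X_t)|}{\langle X_t\rangle}.$$
*Almost surely on $\{\sum_t\beta_t<\infty\}$, the sequence $H_t(X_t)$ converges and $\sum_t|Z_t|<\infty$.*

PROOF Let $\ell_i(x)=2+w_i^\top x$, so that $\ell_i(x)\ge2\langle x\rangle$ on $K$. For $\mu\in\{1,2\}^p$, the function
$$V=\sum_{i=1}^p\mu_i\sqrt{\ell_i}$$
is concave on the convex set where all $\ell_i$ are positive.

Suppose $\delta_0\max_i|w_i|\le1$ and $\|H-I\|_*\le\delta_0$. For $x\in K$ and $y=H(x)$, we have $\langle x\rangle\le\ell_i(y)\le C\langle x\rangle$. Consequently, for $z\in K$ and $h\in\mathbb R^p$,
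$$\langle x\rangle^{1/2}\le V(y)\le C\langle x\rangle^{1/2},\qquad \|DV(y)\|\le C\langle x\rangle^{-1/2}, \tag{6}$$
$$DV(y)z\ge c\langle x\rangle^{-1/2}|z|,\qquad D^2V(y)[h,h]\le-c\langle x\rangle^{-3/2}|h|^2 .$$
The last bound uses that the $w_i$ form a basis. For $W=V\circ H$, the chain rule gives
$$DW(x)z\ge(c-C\delta_0)\langle x\rangle^{-1/2}|z|,$$
$$D^2W(x)[h,h]\le(-c/4+C\delta_0)\langle x\rangle^{-3/2}|h|^2 .$$
Fix $\delta_0$ so that also $C\delta_0\le c/8$. Then $W$ is concave on $K$, and $DW(x)z\ge\frac c2\langle x\rangle^{-1/2}|z|$ for $x,z\in K$.

Write $W_t=V\circ H_t$, $m_t=\mathbb E_t[X_{t+1}]\in K$ and $P_t=F_t(X_t)+Y_t$. By (1), $P_t-m_t\ge Z_t\ge0$. Every point $x$ of the segment from $m_t$ to $P_t$ thus satisfies $0\le x\le P_t$. We obtain
$$\begin{aligned}
\mathbb E_t[W_{t+1}(X_{t+1})]&\overset{(a)}{\le}W_{t+1}(m_t)\\
&\overset{(b)}{\le}W_{t+1}(P_t)-c\langle P_t\rangle^{-1/2}|Z_t|\\
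&\overset{(c)}{\le}(1+C\beta_t)W_t(X_t)-c\langle P_t\rangle^{-1/2}|Z_t| .
\end{aligned}$$
Here $(a)$ uses the tangent inequality at $m_t$ for the $\mathcal F_t$-measurable concave function $W_{t+1}$. Step $(b)$ integrates $DW_{t+1}$ along the segment and uses (5). Step $(c)$ uses the tangent inequality for $V$ at $H_t(X_t)$, together with (6).

Apply Theorem 1 for each of the finitely many $\mu$. Almost surely on $\{\sum_t\beta_t<\infty\}$, every $W_t(X_t)$ converges and $\sum_t\langle P_t\rangle^{-1/2}|Z_t|<\infty$. Subtracting two choices of $\mu$ that differ only in coordinate $i$ shows that $\ell_i(H_t(X_t))$ converges. Hence $H_t(X_t)$ converges.

Finally, $\langle P_t\rangle^{1/2}\le W_{t+1}(P_t)\le(1+C\beta_t)W_t(X_t)$ is bounded in $t$. Therefore $\sum_t|Z_t|<\infty$. ■

We can now prove the main result.

**Theorem 2** *Assume (1) and (A1)–(A3). Fix a modulus $\varphi$, define $\varepsilon_t$ by (2), and let*
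$$\Omega_0=\big\{\{\varepsilon_t\}\text{ is $\varphi$-admissible}\big\}\cap\Big\{\sum_{t\ge1}\frac{|Y_t|}{\langle X_t\rangle}<\infty\Big\}.$$
*Then, almost surely on $\Omega_0$,*

1) *$X_t$ converges to a finite limit;*
2) *$\sum_{t\ge1}|Z_t|<\infty$.*

PROOF Fix $\delta\in(0,\frac12]$ with $12C_1\delta\le\delta_0$.

*Step 1: Localization.* Fix $N$ and define the stopping time
$$\tau=\inf\Big\{t\ge N:\max_{N\le n\le t}a_{n,t+1}>\delta\Big\}.$$
Replace $X_t$ by $X_{t\wedge\tau}$, and replace $(F_t,Y_t,Z_t)$ by $(I,0,0)$ for $t\ge\tau$. The new system satisfies (1) and (A1)–(A3). It has $a_{n,m}\le\delta$ for all $m\ge n\ge N$, on every sample path.

Nothing has changed on $\{\varepsilon_N\le\delta\}$, and these countably many events cover $\Omega_0$. After shifting time, we may therefore assume that $a_{n,m}\le\delta$ for all $m\ge n\ge1$.

*Step 2: Approximate inverses.* For $n\le t$, define
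$$r_{n,t}=\max\{\rho(a_{n,t}/\delta),1/t\},\qquad G_{n,t}=I+S_{r_{n,t}}(\Phi_{n,t}-I).$$
By (P2), $a_{n,t}\varphi(r_{n,t})\le\delta r_{n,t}^2$. Lemma 2 then gives
$$\|G_{n,t}-I\|_*\le C_1\delta,\qquad[G_{n,t}-\Phi_{n,t}]_0\le r_{n,t}^2 . \tag{7}$$
By Lemma 1, $H_{n,t}=G_{n,t}^{-1}$ exists, is 2-Lipschitz, and satisfies $\|H_{n,t}-I\|_*\le\delta_0$. It follows that
$$|H_{n,t}(\Phi_{n,t}(y))-y|\le2r_{n,t}^2\langle y\rangle,\qquad y\in\mathbb R^p . \tag{8}$$

*Step 3: Restarts.* Put $c_{n,t}=\rho(a_{n,t}/\delta)^2$ and define $T_k$ by (4). For $T_k\le t<T_{k+1}$, let $n(t)=T_k$ and $H_t=H_{n(t),t}$. Both $n(t+1)$ and $H_{t+1}$ are determined by $F_1,\dots,F_t$. Also, $H_t=I$ at every restart time $t=T_k$.

On $\Omega_0$, the hypotheses of Lemma 3 hold with $M=1/\delta$, by (P1), and with $\kappa_t=\rho(2\varepsilon_t/\delta)^2$.

To bound the quantity $\beta_t$ of Lemma 4, write $n=n(t)$. By Lemma 1, there is $y$ with $X_t=\Phi_{n,t}(y)$ and $\langle y\rangle\le2\langle X_t\rangle$. Then
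$$F_t(X_t)=\Phi_{n,t+1}(y). \tag{9}$$
By (8), $H_t(X_t)$ is within $2r_{n,t}^2\langle y\rangle$ of $y$. If $t+1$ is not a restart time, then $H_{t+1}(F_t(X_t))$ is within $2r_{n,t+1}^2\langle y\rangle$ of $y$. If it is a restart time, then $H_{t+1}=I$ and this distance is at most $a_{n,t+1}\langle y\rangle$. Since $H_{t+1}$ is 2-Lipschitz,
$$\beta_t\le\frac{2|Y_t|}{\langle X_t\rangle}+4r_{n,t}^2+4r_{n,t+1}^2+2a_{n,t+1}\mathbf 1\{t+1\text{ is a restart time}\}. \tag{10}$$
Now $r_{n,t}^2\le c_{n,t}+t^{-2}$ and $c_{n,n}=0$. Lemma 3 shows that each term on the right of (10) is summable on $\Omega_0$.

By Lemma 4, almost surely on $\Omega_0$, conclusion 2) holds and $\xi_t=H_t(X_t)$ converges to some $\xi$.

*Step 4: Return to the original coordinates.* Since $X_t=G_{n(t),t}(\xi_t)$, (7) gives
$$|X_t-\Phi_{n(t),t}(\xi_t)|\le r_{n(t),t}^2\langle\xi_t\rangle\to0 .$$
If $n(t)\to\infty$, then $|\Phi_{n(t),t}(\xi_t)-\xi_t|\le\varepsilon_{n(t)}\langle\xi_t\rangle\to0$, so $X_t\to\xi$.

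Otherwise $n(t)$ is eventually equal to some $T$. For $m\ge t\ge T$,
$$[\Phi_{T,m}-\Phi_{T,t}]_0=[(\Phi_{t,m}-I)\circ\Phi_{T,t}]_0\le\tfrac32\varepsilon_t . \tag{11}$$
Thus $\Phi_{T,t}$ converges locally uniformly to a continuous map $\Psi$, and $X_t\to\Psi(\xi)$. ■

**Remark 2** The condition on $Y_t$ holds whenever $\sum_t|Y_t|<\infty$. It also permits errors of size $\beta_t\langle X_t\rangle$ with $\sum_t\beta_t<\infty$, such as the multiplicative term in Theorem 1. These errors need no smoothness.

Sums of maps are sometimes easier to estimate than compositions. They can be used at the price of an additional condition.

**Theorem 3** *Assume (1) and (A1)–(A3), and suppose that $f_t=F_t-I$ has a finite Lipschitz constant $L_t$. Fix a modulus $\varphi$, and define $\varepsilon_t$ and $\Omega_0$ as before, but with $\Phi_{n,m}=I+\sum_{k=n}^{m-1}f_k$. Then both conclusions of Theorem 2 hold almost surely on*
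$$\Omega_0\cap\Big\{\sup_tL_t<\infty,\ \sum_{t\ge1}L_t\min\{1,\varepsilon_t\}<\infty\Big\}.$$

PROOF Steps 1 and 2 above are unchanged. The remaining steps use the composition property only in (9) and (11). The left side of (11) is now at most $\varepsilon_t$ by definition.

The two sides of (9) now differ by $f_t(\Phi_{n,t}(y))-f_t(y)$, whose norm is at most $L_ta_{n,t}\langle y\rangle$. This adds $4L_ta_{n,t}$ to the right side of (10). To account for it, define the restart times using
$$c_{n,t}=\rho(a_{n,t}/\delta)^2+L_{t-1}a_{n,t-1},\qquad n<t,$$
which is still $\mathcal F_{t-1}$-measurable. On the stated event, Lemma 3 applies with
$$M=1/\delta+\sup_tL_t,\qquad \kappa_t=\rho(2\varepsilon_t/\delta)^2+2L_{t-1}\varepsilon_{t-1}\quad(t\ge2).$$
The added term is at most $4c_{n(t),t+1}$, so it is summable. The rest of the proof is the same. ■

We next show that admissibility in Theorem 2 cannot be weakened. From here on, $\varepsilon_t$ is again given by (2), except where Theorem 3 is applied.

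**Theorem 4** *Let $K$ satisfy (A1), let $\varphi$ be a modulus, and let $\{\eta_t\}$ be a nonincreasing sequence of positive numbers that is not $\varphi$-admissible.*

1) *There are deterministic $C^\infty$ diffeomorphisms $F_t$ with $\varepsilon_t=O(\eta_t)$, and an integrable $K$-valued process with $\mathbb E_t[X_{t+1}]=F_t(X_t)$, such that $\mathbb P(|X_t|\to\infty)\ge\frac12$.*
2) *Suppose that $\sum_t\rho(\lambda\eta_t)^2=\infty$ for every $\lambda>0$, as is automatic in case (C1). Then there are deterministic $C^\infty$ diffeomorphisms with $\varepsilon_t\le\eta_t$, and a $K$-valued process with $\mathbb E_t[X_{t+1}]=F_t(X_t)$ that fails to converge with probability at least $\frac12$. Moreover, $\sup_t|X_t|$ and $\sum_t|X_{t+1}-\mathbb E_t[X_{t+1}]|^2$ are bounded by a constant.*

PROOF *Step 1: The maps.* Take a nonincreasing sequence $r_k\in(0,\frac1{10}]$, amplitudes $0<b_k\le c_0r_k$, and phases $\theta_k$. The constant $c_0\le\frac12$ will depend only on $p$. Define increasing diffeomorphisms of $\mathbb R$ by
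$$q_k(y)=y+b_k\cos(y/r_k+\theta_k).$$
Fix a unit vector $\mathbf e\in K$ and write $x_1=\mathbf e^\top x$. Let $\chi(x)=\chi_0(\langle x_1\rangle/\langle x\rangle)$, where $\chi_0$ is smooth, vanishes on $[0,\frac12]$, and has $\chi_0(1)=1$. Put
$$Q_k(x)=x+\chi(x)\big[\sinh q_k(\operatorname{arsinh}x_1)-x_1\big]\mathbf e .$$
Then $Q_k(\mathbf e\sinh y)=\mathbf e\sinh q_k(y)$.

For $i=0,1,2$, the $i$-th derivative of $\sinh q_k(y)-\sinh y$ is bounded by $Cb_kr_k^{-i}\cosh y$. With $x_1=\sinh y$, we have $\langle x_1\rangle=\cosh y$ and $d/dx_1=(\cosh y)^{-1}d/dy$. On the support of $\chi$, we have $\langle x_1\rangle\ge\langle x\rangle/2$ and $\|D^i\chi\|\le C\langle x\rangle^{-i}$. Hence
$$[Q_k-I]_i\le Cb_kr_k^{-i},\qquad i=0,1,2. \tag{12}$$
Choose $c_0$ small enough that Lemma 1 applies. Then $Q_k$ is a diffeomorphism, and $Q_k^{-1}-I$ also satisfies (12). For $j>k$, the chain rule and $b_k/r_k^2\le1/r_j$ give
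$$[(Q_j^{-1}-I)\circ Q_k]_i\le Cb_jr_j^{-i},\qquad i=0,1,2.$$

Any $u$ with $[u]_i\le br^{-i}$ for $i=0,1,2$ satisfies $\|u\|_\varphi\le Cb/\varphi(r)$. Indeed, on $B(x,h)$ approximate $u$ by zero if $h\ge r$, and by its tangent map at $x$ if $h<r$. The error is at most
$$Cb\langle x\rangle\min\{1,h^2/r^2\}\le Cb\langle x\rangle\varphi(h)/\varphi(r).$$

Now set $F_{2k-1}=Q_k^{-1}$ and $F_{2k}=Q_k$. Every $\Phi_{n,m}$ with $n\ge t$ is one of $I$, $Q_k$, $Q_j^{-1}$, or $Q_j^{-1}\circ Q_k$ with $j>k$, where all indices are at least $t/2$. In the last case,
$$Q_j^{-1}\circ Q_k-I=(Q_k-I)+(Q_j^{-1}-I)\circ Q_k .$$
So there is $C_2=C_2(p)$ such that, for every choice of phases,
$$\varepsilon_t\le C_2\sup_{k\ge t/2}b_k/\varphi(r_k). \tag{13}$$

*Step 2: A ratchet.* For now, take the phases independent and uniform on $[0,2\pi)$. Construct a real sequence $y_k$ as follows. Given $y_1,\dots,y_k$, choose a sign $\sigma_k$ as a function of these values, and let $z_k=q_k^{-1}(y_k)$.

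The set $\{z:\cos(z/r_k+\theta_k)=\sigma_k\}$ is a grid of spacing $2\pi r_k$. Using a fresh uniform random variable, round $z_k$ to one of the two adjacent grid points $z_k'$. Choose the probabilities so that the conditional mean of $\sinh z_k'$ is $\sinh z_k$. Set
$$y_{k+1}=q_k(z_k')=z_k'+\sigma_kb_k .$$
The points $z_k,z_k',y_{k+1}$ are all within $8r_k$ of $y_k$.

We compute the mean increment, conditionally on the randomness used before stage $k$. The variable $\psi=z_k/r_k+\theta_k$ satisfies $\psi+(b_k/r_k)\cos\psi=y_k/r_k+\theta_k$. Changing variables from $\theta_k$ to $\psi$, the mean of $z_k-y_k=-b_k\cos\psi$ is
$$-\frac{b_k}{2\pi}\int_0^{2\pi}\cos\psi\,\Big(1-\frac{b_k}{r_k}\sin\psi\Big)\,d\psi=0 .$$
Next, $|\sinh z|\le2\cosh z_k$ for $|z-z_k|\le2\pi r_k$. Taylor's formula for $\sinh z_k'$ therefore bounds the mean of $z_k'-z_k$ in absolute value by $(2\pi r_k)^2$. Consequently,
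$$y_{k+1}-y_k=\sigma_kb_k+\nu_k+d_k,\qquad|\nu_k|\le40r_k^2,\quad|d_k|\le16r_k, \tag{14}$$
where $\{d_k\}$ is a martingale difference sequence.

*Step 3: The process.* Let $J=[1,\infty)$ for part 1) and $J=[1,6]$ for part 2). Start with $y_1\in J$. From the first stage at which $y_k\notin J$, switch off the rounding by taking $z_k'=z_k$. The modified sequence $y_k$ is constant from then on, and all $y_k$ and $z_k'$ remain positive. Using the modified sequence, define
$$X_{2k-1}=\mathbf e\sinh y_k,\qquad X_{2k}=\mathbf e\sinh z_k' .$$
Each $X_t$ is a bounded $K$-valued random variable. For any fixed phases, $\mathbb E_t[X_{t+1}]=F_t(X_t)$ in the natural filtration.

By Fubini's theorem, an event of probability at least $\frac12$ under random phases has probability at least $\frac12$ for some deterministic phases. It therefore suffices to show that, with probability at least $\frac12$, the unmodified sequence (14) stays in $J$ and has the required behavior.

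*Step 4: Part 1).* Choose $\lambda$ for which $\sum_t\rho(\lambda\eta_t)^2=\infty$, and set
$$r_k=\min\Big\{\rho(\lambda\eta_{2k}),\ \frac{c_0}{41\sqrt k}\Big\},\qquad b_k=41r_k^2 .$$
Monotonicity and Cauchy's condensation test give $\sum_kr_k^2=\infty$. By (P1) and (13), $\varepsilon_t\le41C_2\lambda\eta_t$.

Take $\sigma_k=1$ and $y_1=129$. By (14), $y_k\ge129+U_k$, where $U_k=\sum_{i<k}(r_i^2+d_i)$. The martingale strong law gives $U_k\to\infty$ almost surely. By Hoeffding's lemma, $\exp(-U_k/128)$ is a supermartingale, so
$$\mathbb P\big(\inf_kU_k<-128\big)\le e^{-1}<\tfrac12 .$$
Thus, with probability at least $\frac12$, $y_k$ stays in $J$ and tends to infinity.

*Step 5: Part 2).* Put $\eta_t'=\eta_t/C_2$ and $r_0=\frac1{10}$. Divide the stages into consecutive blocks labeled $j=j_0,j_0+1,\dots$. In block $j$, set
$$r_k=\min\{\rho(2^{-j}\eta'_{2k}),\ 2^{-j}c_0,\ r_{k-1}\},\qquad b_k=2^jr_k^2 .$$
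End the block as soon as its amplitudes $b_k$ sum to at least 1. Within the block, $r_k$ is the minimum of $\rho(2^{-j}\eta'_{2k})$ and a positive constant, so the divergence hypothesis ensures that the block ends.

The amplitudes in each block sum to at most 2. Hence $\sum_kb_k=\infty$ and $\sum_kr_k^2\le2^{2-j_0}$. By (P1) and (13), $\varepsilon_t\le\eta_t$.

Start at $y_1=3$. Use $\sigma_k=1$ until $y_k\ge4$, then $\sigma_k=-1$ until $y_k\le3$, and repeat. For large $j_0$, Doob's inequality shows that the event
$$\sup_k\Big|\sum_{i<k}(\nu_i+d_i)\Big|\le\tfrac12$$
has probability at least $\frac12$.

On this event every run ends, because $\sum_kb_k=\infty$. Upward runs start in $[2.2,3]$ and downward runs start in $[4,4.8]$. No run moves more than 1 against its direction. So $y_k$ stays in $J$ and crosses $[3,4]$ infinitely often.

Finally, on every path $|X_t|\le\sinh7$. The noise is at most $2\pi r_k\cosh7$ at time $2k$, and it vanishes at odd times. This proves the two bounds. ■

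**Remark 3** Fix $K$, $\varphi$ and a positive nonincreasing sequence $\{\eta_t\}$. By Theorems 2 and 4, every system (1) satisfying (A1)–(A3), $\varepsilon_t=O(\eta_t)$ and $\sum_t|Y_t|<\infty$ converges almost surely *if and only if* $\{\eta_t\}$ is $\varphi$-admissible. This characterizes the rates that guarantee convergence. An individual system may converge without satisfying (3).

## IV. THREE APPLICATIONS

We assume (1), (A1) and (A2) throughout this section, and that $\sum_t|Y_t|<\infty$ almost surely. "The conclusions" are 1) and 2) of Theorem 2.

### A. Random matrices with signed entries

Let $F_t(x)=A_tx+v_t$, where the real matrices $A_t$ and the vectors $v_t$ are adapted.

**Proposition 1** *The conclusions hold almost surely on the event that, for some $N$, the products $M_t=A_{t-1}\cdots A_N$ converge to an invertible matrix and the series $\sum_{t\ge N}M_{t+1}^{-1}v_t$ converges, possibly conditionally.*

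PROOF On this event every $M_t$ is invertible. For $m\ge n\ge N$,
$$\Phi_{n,m}(x)=M_mM_n^{-1}x+M_m\sum_{k=n}^{m-1}M_{k+1}^{-1}v_k .$$
This map is affine, so $a_{n,m}=[\Phi_{n,m}-I]_0$ and $\varepsilon_t\to0$. Apply Theorem 2 with (C3). ■

Taking $K=\mathbb R^p_+$, $v_t=0$, and $A_t$ equal to the deterministic majorant recovers [2, Theorem 2]. The weights on $Z_t$ in that theorem are bounded, so its second conclusion follows as well.

Proposition 1 also removes the monomial assumption from [2, Theorem 3] when the limiting product is invertible. That theorem is stated for any finite limit, but singular limits need some further hypothesis. For example, let $p=1$, $A_{2k-1}=1/(2k^3)$, $A_{2k}=k^3$, $Y_{2k-1}=k^{-2}$ and $Y_{2k}=0$. The products tend to zero, while $X_{t+1}=A_tX_t+Y_t$ gives $X_{2k+1}\ge k$.

*1) Example 1:* Let $p\ge2$ and $A_t=(1+\zeta_t/t)I+t^{-2}\mathbf 1\mathbf 1^\top$, with adapted independent fair signs $\zeta_t$. These symmetric matrices commute and have eigenvalues $1+\zeta_t/t+O(t^{-2})$, so Proposition 1 applies almost surely with $v_t=0$. They are not monomial, and every deterministic majorant has a divergent product. Neither theorem of [2] applies to them.

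*2) Example 2:* For positive semidefinite $X_t$ and $Z_t$, consider
$$\mathbb E_t[X_{t+1}]\preceq B_tX_tB_t^\top+Y_t-Z_t .$$
The conclusions hold almost surely where the adapted product $\prod_tB_t$ converges invertibly. The case $B_t=I$, $Y_t=Z_t=0$ is the convergence statement of [6, Theorem 3.2].

### B. Flows run for signed times

Let $\Gamma_\tau$ be the flow of a globally Lipschitz vector field $g$ on $\mathbb R^p$. Let $F_t=\Gamma_{\tau_t}$, where the times $\tau_t\in\mathbb R$ are adapted. Put $\bar\tau_t=\sup_{t\le n\le m}|\tau_n+\dots+\tau_m|$.

**Proposition 2** *The conclusions hold almost surely on $\{\sum_t\bar\tau_t^2<\infty\}$. If $g$ is $C^2$ with $\|g\|_*<\infty$, they hold almost surely on the larger event that $\sum_t\tau_t$ converges.*

PROOF We have $\Phi_{n,m}=\Gamma_{\tau_n+\dots+\tau_{m-1}}$. For $|\tau|\le1$, Gronwall's inequality gives
$$|\Gamma_\tau(0)|+\operatorname{Lip}(\Gamma_\tau-I)\le C_g|\tau| .$$
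Hence $\varepsilon_t=O(\bar\tau_t)$ for $\varphi(r)=r$ whenever $\bar\tau_t\to0$, and Theorem 2 applies with (C1).

If $\|g\|_*<\infty$, the same inequality applied to the first two variational equations gives $\|\Gamma_\tau-I\|_*\le C_g|\tau|$. Theorem 2 then applies with (C3). ■

For example, let $X_t\in[0,1]$ be an allele frequency under fluctuating selection, with
$$\mathbb E_t[X_{t+1}]=\frac{X_te^{\tau_t}}{1-X_t+X_te^{\tau_t}} .$$
The right side is the flow of $g(x)=x(1-x)$, which we extend from $[0,1]$ to a smooth function of compact support. Thus $X_t$ converges almost surely where $\sum_t\tau_t$ converges. This holds for every sampling mechanism with the stated mean, even if $\sum_t\tau_t^2=\infty$.

### C. Oscillating drifts

Let $F_t=I+t^{-\alpha}h_t$, where the $h_t$ are adapted maps with $\sup_t\operatorname{Lip}(h_t)<\infty$ almost surely. Drifts of this kind are often handled by perturbed test functions [4]. Theorem 3 gives a pathwise criterion that does not assume boundedness of $X_t$.

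**Proposition 3** *Let $\varphi(r)=r^s$ with $0\le s\le2$, and let $0\le\gamma<1$. Suppose that $\|h_1+\dots+h_t\|_\varphi=O(t^\gamma)$ almost surely, and that*
$$\alpha>\max\Big\{\frac{1+\gamma}2,\ 1+\gamma-\frac s2\Big\}.$$
*Then the conclusions hold almost surely.*

PROOF Since $\alpha>\gamma$, summation by parts shows that the sequence $\varepsilon_t$ of Theorem 3 is $O(t^{\gamma-\alpha})$. It is admissible by (C1) or (C3), because $\alpha-\gamma>1-s/2$. Also $L_t=O(t^{-\alpha})$, so $L_t\varepsilon_t=O(t^{\gamma-2\alpha})$, and $2\alpha-\gamma>1$. Theorem 3 applies. ■

For instance, suppose that $h_t$ makes repeated passes through a finite family of Lipschitz maps with sum zero, in any adaptively chosen order within each pass. We may take $s=1$ and $\gamma=0$, so every $\alpha>\frac12$ is allowed.

The value $\alpha=\frac12$ can fail. Take $K=\mathbb R^2_+$ and $h_t(x)=(-1)^tRx$, where $R$ is rotation by a right angle. Start $X_{t+1}=F_t(X_t)$ at $(1,1)$. The rotation angles alternate in sign and decrease in size from $\pi/4$, so $X_t$ stays in $K$. However, $|X_{t+1}|^2=(1+1/t)|X_t|^2$, so $|X_t|\to\infty$. This also shows that the summability condition involving $L_t$ cannot be removed from Theorem 3.

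## V. CONCLUSION

The vector almost-supermartingale theorem extends from non-negative matrices to adapted continuous maps, with the order given by any pointed closed convex cone in $\mathbb R^p$. Invertible convergence of the matrix product is replaced by a pathwise condition on the compositions. For every modulus, (3) describes exactly the rates that guarantee convergence under summable errors. At smoothness order two, convergence to the identity at any speed is enough, which explains why the linear theorem needs no rate. At order $s<2$, the critical summability exponent is $2/(2-s)$.

We have not treated compositions with degenerate limits, or the delayed inequalities studied in [2], [3]. Finding the corresponding thresholds for their nonlinear versions is a natural next question.
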